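\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathcal H}
\newcommand{\B}{\mathsf B}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\begin{document}
\title[Restarted inertia for angle-bounded operators]{Restarted Inertia Accelerates
Nonlinear Forward-Backward with Momentum for Angle-Bounded Operators}
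\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether switching inertia on and off can improve the order of convergence of
the nonlinear forward-backward method with momentum (NFBM). We prove that it can when
the monotone operator is angle-bounded, in a weak sense that covers $3$-cyclically
monotone operators and the primal-dual operators of strongly convex problems. For every
constant step-size in the convergence range of NFBM, we construct a fixed schedule of
isolated inertial steps, each followed by a restart. Under this schedule the iterates
converge weakly, and the best residual after $N$ iterations is $O(N^{-1-\vartheta})$.
The exponent $\vartheta>0$ depends only on the angle constant, and not on the step-size;
the value we obtain is very small. No objective function, anchor or growing memory is
used. For forward-backward, Chambolle--Pock and Condat--V\~u, the algorithm is the
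classical inertial iteration. General kernels require an averaged inertial direction and
one more stored vector. The schedule uses inertial parameters larger than one, and neither
this feature nor the angle condition can be dropped. Indeed, for the unrelaxed inertial
proximal point method, no rule with parameters in $[0,1]$, adaptive or not, beats the
order $1/(N\ln N)$ on $3$-cyclically monotone operators, and no rule with nonnegative
parameters beats the order $N^{-1/2}$ on monotone operators.
\end{abstract}
\maketitle

\section{Introduction}

Monotone inclusions describe equilibrium and optimality conditions in convex programming,
traffic networks and imaging, and they are usually solved by splitting methods
\cite{BC,BG,CP}. The nonlinear forward-backward method with momentum (NFBM) of Morin,
Banert and Giselsson \cite{MBG} finds a zero of the sum of a maximally monotone operator
$A$ and a cocoercive operator $C$. Suitable kernels turn it into forward-backward (FB),
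forward-half-reflected-backward (FHRB) \cite{MT}, Chambolle--Pock (CP) \cite{CP} and
Condat--V\~u (CV) \cite{Condat,Vu}. Rold\'an and Vega \cite{RV} proved the weak
convergence of inertial versions of NFBM. Their conditions force the inertia to vanish as
the step-size approaches its upper limit. They therefore tested a \emph{restart} strategy,
in which a larger inertial parameter is used for a while and is then set to zero. It
performed well, and they closed with two problems: to find a theory of acceleration by
restart, and to admit large step-sizes that do not limit the inertia.

Most results on inertial splitting give convergence without improving the order of the
residual; see \cite{AA,LP,RV}, and \cite{MRV} for decreasing parameters. That order is
$N^{-1/2}$ for the proximal point method \cite{GY}. Anchoring or correction terms improve
it to $N^{-1}$ \cite{Kim,Lieder}, which is optimal on the class of all monotone operators
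\cite{PR}. Further acceleration needs more structure. The method of \cite{LRY} accesses a
gradient part of the operator separately, and the spectral analysis of \cite{Azizian} is
local for nonlinear operators. The work closest to ours concerns long steps. Recursive
step-size schedules accelerate gradient descent \cite{AP,GSW} and the proximal gradient
method \cite{BA}, with proofs that rest on the values of a convex function. Nested
alternation of damping and extrapolation appeared earlier in the telescopic projective
integrators of Gear and Kevrekidis \cite{GK}, with a linear stability analysis. We know of
no earlier proof that schedules of this kind give a global polynomial acceleration for
nonlinear operators that have no potential.

The contribution of this article consists of three results on the residual
$\dist(0,(A+C)x_n)$, minimized over $n\le N$.
\begin{enumerate}
\item \emph{Restart accelerates.} Let $A+C$ be $(\sigma,\rho)$-angle-bounded
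(Definition~\ref{def:angle}), and take any constant step-size in the convergence range of
NFBM. A fixed restart schedule gives weak convergence and the order $N^{-1-\vartheta}$,
where $\vartheta>0$ depends only on $\sigma$ (Theorem~\ref{teo:main}). The inertial
parameters are unbounded, however close the step-size is to its limit. For FB, CP and CV
the inertial direction is the usual $x_n-x_{n-1}$. For general kernels it is an average
over a fixed number of steps.
\item \emph{Parameters larger than one are necessary.} For each $N$ there is a
$3$-cyclically monotone operator on which the unrelaxed inertial proximal point method
has residual of order at least $1/(N\ln N)$, for all parameter sequences in $[0,1]$
simultaneously (Theorem~\ref{teo:log}). In the worst case, restart rules in this range,
which is the range of \cite{RV}, gain at most a logarithm over the non-inertial method.
\item \emph{Monotonicity alone is not enough.} On a rotation, no sequence of nonnegative
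parameters makes that method faster than its non-inertial version
(Theorem~\ref{teo:rot}).
\end{enumerate}
The first result is qualitative, since our proof only gives
$\vartheta\ge10^{-24}\sigma^{-4}$. It replaces function values by a comparison of the
iterates with a continuous flow, in the spirit of \cite{Kob}. The errors caused by long
inertial steps add in squares, while the flow smooths them out. Hence a fixed fraction of
the time can be skipped at every scale.

Section~\ref{sec:pro} states the problem and the algorithm. Section~\ref{sec:pre} contains
the notation and a smoothing estimate. The three results are proved in
Section~\ref{sec:main}. Section~\ref{sec:PC} treats particular methods, and
Section~\ref{sec:conc} concludes.

\section{Problem Statement and Proposed Algorithm}\label{sec:pro}

\begin{pro}\label{pro:main}
Let $\Hi$ be a real Hilbert space, let $A\colon\Hi\to2^{\Hi}$ be maximally monotone, and
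let $C\colon\Hi\to\Hi$ be cocoercive. Find a point of
$Z=\{x\in\Hi\mid 0\in Ax+Cx\}$, which is assumed to be nonempty.
\end{pro}

Let $S$ be a bounded, self-adjoint, strongly monotone linear operator, let $\gamma>0$,
and let $M_n\colon\Hi\to\Hi$, $n\in\N$, be the kernels.

\begin{algo}\label{algo}
Let $(\alpha_n)_{n\in\N}$ be nonnegative, let $x_{-1}=x_0\in\Hi$ and $u_0=0$, and iterate
\begin{equation}\label{eq:algo}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&y_n=x_n+\alpha_n\Delta_n,\\
&x_{n+1}=(M_n+A)^{-1}(M_ny_n-Cy_n+u_n/\gamma),\\
&u_{n+1}=(\gamma M_n-S)x_{n+1}-(\gamma M_n-S)y_n.
\end{aligned}\right.
\end{equation}
The direction $\Delta_n$ is needed only when $\alpha_n\neq0$. It is one of
\[
\text{\rm(I)}\quad\Delta_n=x_n-x_{n-1},\qquad\qquad
\text{\rm(II)}\quad\Delta_n=\frac{\xi_n-\xi_{n-k}}{k},\quad\xi_n=x_n+S^{-1}u_n,
\]
where $k$ is a fixed positive integer.
\end{algo}

For $\alpha_n\equiv0$ this is NFBM. With direction (I) it is the inertial recurrence of
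\cite{RV} without relaxation. In our schedule, each nonzero $\alpha_n$ is preceded and
followed by more than $k$ zeros. Direction (II) then costs one additional stored vector.
We measure progress by
\[
\res(x)=\inf\{\gamma\|v\|_{S^{-1}}\mid v\in Ax+Cx\},\qquad R=\min_{z\in Z}\|x_0-z\|_S .
\]

\begin{defi}\label{def:angle}
Let $\sigma\ge1$ and $\rho\ge0$. A monotone operator is
\emph{$(\sigma,\rho)$-angle-bounded} if any three points $(x_i,v_i)$ of its graph satisfy
\begin{equation}\label{eq:angle}
\scal{v_1-v_3}{x_3-x_2}\le\sigma\scal{v_1-v_2}{x_1-x_2}
+\rho\big(\|v_1-v_3\|^2+\|v_2-v_3\|^2\big).
\end{equation}
\end{defi}

For $\rho=0$ this is the classical notion studied in \cite{BB,BH}. The case
$(\sigma,\rho)=(1,0)$ is $3$-cyclic monotonicity. The last term allows skew couplings;
see Proposition~\ref{prop:PD}.

\section{Notation and Preliminaries}\label{sec:pre}

We follow the notation of \cite{BC}. In particular, $J_A=(\id+A)^{-1}$ and
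$\|x\|_S^2=\scal{Sx}{x}$. An operator $T$ is $\zeta$-Lipschitz, or $\mu$-cocoercive,
\emph{with respect to $S$} if $S^{-1}T$ has that property in $(\Hi,\|\cdot\|_S)$.

Let $F\colon\Hi\to\Hi$ be monotone and Lipschitz. A \emph{trajectory} is a solution of
$\dot z=-Fz$ on a half-line, and its \emph{speed} at time $t$ is $\|Fz(t)\|$. By
monotonicity, the distance between two trajectories is nonincreasing. Comparing a
trajectory with its time shifts shows that its speed is nonincreasing.

Smoothing estimates for monotone flows go back to Br\'ezis \cite{Brezis} in the
subdifferential case; see also \cite{BH} on angle-bounded operators. We need a version in
which the first term has coefficient exactly one, because it will be iterated an
unbounded number of times.

\begin{lem}\label{lem:smooth}
Suppose in addition that $F$ is $(\sigma,0)$-angle-bounded. For every trajectory $z$ on
$[0,+\infty[$, every $y\in\Hi$ and every $t>0$,
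\[
\|Fz(t)\|^{1/2}\le\|Fy\|^{1/2}+10\big(\sigma\|z(0)-y\|/t\big)^{1/2}.
\]
\end{lem}

\begin{proof}
Set $\psi(t)=\|Fz(t)\|$, $g=\|Fy\|$ and $d=\|z(0)-y\|$. We may assume that $d>0$. Fix
$T\ge\tau>0$ and define, for $s\in[0,\tau]$,
\[
p(s)=z(T-s)-z(T),\qquad\phi(s)=\tfrac12\|p(s)\|^2,\qquad
Q_T(s)=\scal{p'(s)-p'(0)}{p(s)}.
\]
Since $p'(s)=Fz(T-s)$, we have $0\le Q_T(s)=O(s^2)$. Comparison with the trajectory
issued from $y$ gives $\|p(\tau)\|\le\tau g+2d$. Inequality \eqref{eq:angle} at the points
$z(T)$, $z(T-s)$, $z(T-r)$ reads
\[
\scal{p'(0)-p'(r)}{p(r)-p(s)}\le\sigma Q_T(s).
\]
Integrate over $r\in[0,s]$ and use $\scal{p'(0)}{p}=\phi'-Q_T$. This gives
\[
2\phi(s)-s\phi'(s)\le(\sigma-1)sQ_T(s)+\int_0^sQ_T(r)\,dr .
\]
The left side is $-s^3(\phi/s^2)'$, and $\phi(s)/s^2\to\psi(T)^2/2$ as $s\downarrow0$.
Dividing by $s^3$, integrating and using Fubini's theorem, we obtain
\begin{equation}\label{eq:chord}
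\psi(T)^2\le(g+2d/\tau)^2+2\sigma\int_0^\tau Q_T(s)s^{-2}\,ds .
\end{equation}

Let $\kappa\in\,]0,1/8]$ and $\tau=\kappa t/(4\sigma)$. Since
$Q_T(s)=-\frac12\partial_T\|z(T-s)-z(T)\|^2$, we have
$\int_{3t/4}^tQ_T(s)\,dT\le s^2\psi(t/2)^2/2$ for $s\le\tau$. Averaging \eqref{eq:chord}
over $T\in[3t/4,t]$ therefore yields
\[
\psi(t)^2\le\Big(g+\frac{8\sigma d}{\kappa t}\Big)^2+\kappa\,\psi(t/2)^2 .
\]
Iterate this inequality, recalling that $\psi$ is bounded. With $E=\sigma d/t$,
Minkowski's inequality gives
\[
\psi(t)\le\frac{g}{\sqrt{1-\kappa}}+\frac{8E}{\kappa\sqrt{1-4\kappa}}
\le(1+\kappa)g+\frac{12E}{\kappa}.
\]
The choice $\kappa=\min\{1/8,\sqrt{12E/g}\}$ gives
$\psi(t)\le g+7\sqrt{Eg}+96E\le(\sqrt g+10\sqrt E)^2$.
\end{proof}

\section{Nonlinear Forward-Backward with Momentum and Restarted Inertia}\label{sec:main}

We first construct the schedule and prove its convergence rate. The two lower bounds
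follow in Section~\ref{sec:lower}.

\begin{asume}\label{asume}
In the context of Problem~\ref{pro:main}, $C$ is $\mu$-cocoercive and every
$\gamma M_n-S$ is $\zeta$-Lipschitz, both with respect to $S$, and
\begin{equation}\label{eq:delta}
\delta:=1-2\zeta-\frac{\gamma}{2\mu}>0 .
\end{equation}
The operator $A+C$ is $(\sigma,\rho)$-angle-bounded. Algorithm~\ref{algo} uses direction
{\rm(II)}, or else $\zeta=0$ and it uses direction {\rm(I)}.
\end{asume}

Condition \eqref{eq:delta} is the condition of \cite[Theorem~3.1]{MBG} for the
non-inertial method with constant parameters. The iteration is well defined by
\cite[Proposition~3.1]{MBG}.

Equip $\Hi$ with the norm $\|\cdot\|_S$, multiply $A$, $C$ and $M_n$ by $\gamma S^{-1}$,
and replace $u_n$ by $S^{-1}u_n$. This preserves $\sigma$, $\zeta$, $\delta$, $\res$ and
$R$, and replaces $\rho$ by $\rho\|S\|/\gamma$. \emph{In the proofs we may thus assume
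that $S=\id$ and $\gamma=1$.}

Let $\lambda=\max\{1,2\rho\}$, and let $F$ be the Yosida approximation of $A+C$ of index
$\lambda$, so that
\[
\gra F=\{(x+\lambda v,v)\mid v\in Ax+Cx\}.
\]
The operator $F$ is monotone and Lipschitz on $\Hi$, and its set of zeros is $Z$. It is
$(\sigma,0)$-angle-bounded, as one sees by adding to \eqref{eq:angle} the identity
\[
\lambda\scal{v_1-v_3}{v_3-v_2}
=\tfrac\lambda2\big(\|v_1-v_2\|^2-\|v_1-v_3\|^2-\|v_2-v_3\|^2\big).
\]
All trajectories below are those of $F$. They are used only in the analysis.

\subsection{Steps and jumps}

A \emph{state} is a triple $X=(x,u,b)\in\Hi\times\Hi\times[0,+\infty[$ with
$\|u\|\le\zeta b$. We write $\xi=x+u$ and set
\[
\beta=\zeta(1-\zeta)+\frac\delta4,\qquad\Lambda=\frac{50\lambda^2}{\delta},\qquad
D(X,z)=\big(\|\xi-z\|^2+\beta b^2\big)^{1/2}.
\]
The function $D^2$ is a slight modification of the Lyapunov function of
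\cite[Lemma~3.1]{MBG}. Since $D(X,z)$ is the distance from $(\xi,\sqrt\beta\,b)$ to
$(z,0)$ in $\Hi\times\R$, the triangle inequality applies to it.

Algorithm~\ref{algo} starts from $(x_0,0,0)$ and makes two kinds of moves, to which we
assign durations.
\begin{itemize}
\item A \emph{step} has duration $1$. For a $\zeta$-Lipschitz operator $T=M_n-\id$, it
produces
\[
x^+=(\id+T+A)^{-1}(x+Tx-Cx+u),\qquad u^+=Tx^+-Tx,\qquad b^+=\|x^+-x\|.
\]
Its \emph{velocity} is $v=\xi-\xi^+$.
\item A \emph{jump} of length $h$ has duration $h$ and always follows $k$ consecutive
steps. It replaces $x$ by $x-h\bar v$ and leaves $u$ and $b$ unchanged. Here $\bar v$ is
the last of the $k$ velocities for direction (I), and their mean for direction (II).
\end{itemize}
Each step is one iteration. A jump only sets $\alpha_n=h$ in the next iteration, so it
advances time at no cost. We write $X(t)$ for the state at time $t$, whenever a move
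begins or ends at $t$.

\begin{prop}\label{prop:step}
Every step satisfies $\|v\|\le\frac32(b+b^+)$, and there is $r\in(A+C)x^+$ with
$\|r\|\le3(b+b^+)$. Moreover,
\begin{equation}\label{eq:enl}
(\forall(y,w)\in\gra(A+C))\qquad\scal{v-w}{x^+-y}\ge-\frac{(b^+)^2}{4\mu},
\end{equation}
and every trajectory $z$ of speed at most $g$ satisfies
\begin{equation}\label{eq:step}
D(X^+,z(1))^2+\tfrac\delta2(b^+)^2\le D(X,z(0))^2+\Lambda g^2 .
\end{equation}
\end{prop}

\begin{proof}
Set $d=x^+-x$. Then $v=u-u^+-d\in Ax^++Cx$, and we take $r=v+Cx^+-Cx$. The norm bounds
follow from $\zeta<1/2$ and $1+\zeta+1/\mu<3$. By the monotonicity of $A$,
\[
\scal{v-w}{x^+-y}\ge\scal{Cx-Cy}{x^+-y}\ge\mu\|Cx-Cy\|^2-\|Cx-Cy\|\,b^+,
\]
which gives \eqref{eq:enl}.

For $s\in[0,1]$, let $\xi_s=\xi-sv$, $w_s=Fz(s)$ and $y_s=z(s)-\lambda w_s$. Then
$(y_s,w_s)\in\gra(A+C)$ and $\|\xi_s-x^+\|\le b+b^+$. By \eqref{eq:enl},
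\begin{align*}
\frac{d}{ds}\|\xi_s-z(s)\|^2&=-2\scal{v-w_s}{(x^+-y_s)+(\xi_s-x^+)-\lambda w_s}\\
&\le\frac{(b^+)^2}{2\mu}+\frac{d}{ds}\|\xi_s-x^+\|^2+5\lambda g(b+b^+).
\end{align*}
The middle term integrates to $\|u^+\|^2-\|u-d\|^2$. Write $u=\zeta e$ with
$\|e\|\le b$. Then
\[
\|u-d\|^2=(1-\zeta)\|d\|^2-\zeta(1-\zeta)\|e\|^2+\zeta\|d-e\|^2
\ge(1-\zeta)(b^+)^2-\zeta(1-\zeta)b^2 .
\]
Also, $5\lambda g(b+b^+)\le\frac\delta4(b^2+(b^+)^2)+\Lambda g^2$. Collecting terms and
using \eqref{eq:delta}, we find
\[
\|\xi^+-z(1)\|^2-\|\xi-z(0)\|^2\le\beta b^2-(\beta+\delta/2)(b^+)^2+\Lambda g^2,
\]
which is \eqref{eq:step}.
\end{proof}

The next result shows that a jump is harmless if it is made near a point where $F$ is
small.

\begin{prop}\label{prop:jump}
Let $H_0\ge1$. There exist an integer $k\ge2$ and a number $\Gamma_1\ge1$, depending only
on $H_0$, $\delta$ and $\lambda$, with the following property. Suppose that
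$D(X(0),\bar z)\le H_0G$ and $\|F\bar z\|\le G$, and perform $k$ steps followed by a jump
of length $h\ge\Gamma_1$. Then:
\begin{enumerate}
\item the iterate that precedes the jump has residual at most $\Gamma_1G$, and
$D(X(k+h),\bar z)\le3hG$;
\item for every trajectory $z$ of speed at most $g$ and every $t\in\{0,\dots,k,k+h\}$,
\[
D(X(t),z(t))^2\le D(X(0),z(0))^2+21h^2(G^2+g^2).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Write $X(i)=(x_i,u_i,b_i)$, and let $v_1,\dots,v_k$ be the velocities. Let
$\bar z(\cdot)$ be the trajectory issued from $\bar z$. By \eqref{eq:step},
\begin{equation}\label{eq:near}
D(X(i),\bar z(i))\le(H_0+\sqrt{\Lambda k})G\qquad(0\le i\le k).
\end{equation}
We claim that $\|\bar v\|\le2G$ if $k$ is large. For direction (II), this follows from
\[
k\|\bar v\|=\|\xi_0-\xi_k\|\le(k+2H_0+\sqrt{\Lambda k})G .
\]
For direction (I) we have $\zeta=0$, and a step applies $P=J_A\circ(\id-C)$. This operator
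is $1/(1+\delta)$-averaged \cite[Proposition~26.1]{BC}, that is,
\[
\|Px-Py\|^2+\delta\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2 .
\]
Take $y=\bar z-\lambda F\bar z$. Then $y=J_A(y-Cy+F\bar z)$, so that
$\|P^{i-1}y-P^iy\|\le\|y-Py\|\le G$. Summing the last display along the orbits of $x_0$
and $y$ gives $\min_i\|v_i\|\le G+(H_0+\lambda)G/\sqrt{\delta k}$. Since $\|v_i\|$ is
nonincreasing, the claim follows. Fix such a $k$.

By \eqref{eq:near} and Proposition~\ref{prop:step}, the quantities $D(X(i),\bar z)$,
$b_i$, $\|v_i\|$, $\|x_i-\xi_k\|$ and $\res(x_k)$ are at most $\Gamma_0G$, for some
$\Gamma_0=\Gamma_0(H_0,\delta,\lambda)\ge1$. Set
$\Gamma_1=\max\{2\Gamma_0^2,\Lambda k\}$, and note that $\Gamma_1\ge\lambda$. Assertion
(1) is now immediate.

For $(y,w)\in\gra(A+C)$, inequality \eqref{eq:enl} and $1/\mu<2$ give
\[
\scal{v_i-w}{\xi_k-y}\ge-\tfrac12b_i^2-(\|v_i\|+\|w\|)\|x_i-\xi_k\|\ge-hG(G+\|w\|).
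\]
The same bound holds for the convex combination $\bar v$. With $w_s$ and $y_s$ as in the
previous proof, we get, for $s\in[0,h]$,
\begin{align*}
\frac{d}{ds}\|\xi_k-s\bar v-z(k+s)\|^2
&=-2\scal{\bar v-w_{k+s}}{(\xi_k-y_{k+s})-s\bar v-\lambda w_{k+s}}\\
&\le2hG(G+g)+2h(2G+g)^2\le20h(G^2+g^2).
\end{align*}
Thus the jump increases $D(X(t),z(t))^2$ by at most $20h^2(G^2+g^2)$. The $k$ steps
increase it by at most $\Lambda kg^2\le h^2g^2$. This proves (2).
\end{proof}

\subsection{Construction of the schedule}

Set
\begin{equation}\label{eq:const}
K=4\cdot10^4\sigma,\qquad\varepsilon=10^{-5}K^{-2},\qquad\eta=4^{-j_0},\qquad
\vartheta=\frac{\eta}{16\ln(1/\eta)},
\end{equation}
where $j_0$ is the least integer for which $10K\eta\le\varepsilon$. These numbers depend
only on $\sigma$, and $\vartheta\ge10^{-24}\sigma^{-4}$.

\begin{defi}
A number $a$ is an \emph{$H$-bound} for a state $X$ if $D(X,z)+H\|Fz\|\le a$ for some
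$z\in\Hi$, called a \emph{witness}. A \emph{block} is a finite sequence of moves. A block
of duration $H$ is \emph{good} if the following hold for all admissible kernels, every
initial state $X(0)$, and every $H$-bound $a$ for $X(0)$.
\begin{itemize}
\item[(G1)] For every trajectory $z$ of speed at most $g$ and every state $X(t)$ of the
block,
\[
D(X(t),z(t))^2\le D(X(0),z(0))^2+\varepsilon^2(a^2+H^2g^2).
\]
\item[(G2)] There is $z\in\Hi$ with $D(X(H),z)\le\varepsilon a$ and $\|Fz\|\le Ka/H$.
\end{itemize}
A block without jumps is called \emph{plain}.
\end{defi}

\begin{prop}\label{prop:plain}
There is an integer $H_0=H_0(\sigma,\delta,\lambda)\ge2$ such that every plain block of
duration $H\ge H_0$ is good, and satisfies {\rm(G1)} without the term $a^2$.
\end{prop}

\begin{proof}
If $H\ge\Lambda/\varepsilon^2$, the claim on (G1) follows from \eqref{eq:step}. In the
rest of this proof, implied constants depend only on $\sigma$, $\delta$ and $\lambda$.
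Let $z_0$ be the trajectory issued from a witness of $a$. Its speed is at most $a/H$, and
\eqref{eq:step} gives
\[
D(X(t),z_0(t))^2+\tfrac\delta2\sum_{i=1}^tb_i^2\le a^2\qquad(t\le H).
\]
Hence $b_{t-1}+b_t=O(aH^{-1/2})$ for some $t\in[2,H/2]$. Take $r\in(A+C)x_t$ as in
Proposition~\ref{prop:step}, and let $z$ be the trajectory with $z(t)=x_t+\lambda r$. Its
initial speed $\|r\|$ and the distance $D(X(t),z(t))$ are both $O(aH^{-1/2})$.

For large $H$ we thus have $\|z(t)-z_0(t)\|\le2a$, and Lemma~\ref{lem:smooth} gives
\[
\|Fz(t+s)\|\le230\sigma a/s\qquad(0<s\le H).
\]
In particular, $\|Fz(H)\|\le460\sigma a/H\le Ka/H$. Now sum \eqref{eq:step} from $t$ to
$H$, bounding the speed by $\|r\|$ for $s\le\sqrt H$ and by $230\sigma a/s$ afterwards. We
obtain $D(X(H),z(H))^2=O(a^2H^{-1/2})$, which is at most $\varepsilon^2a^2$ for large $H$.
\end{proof}

The following proposition is the central estimate. Applying (G2) repeatedly would lose a
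factor $K$ in each block. We show that these losses do not accumulate.

\begin{prop}\label{prop:chain}
Run good blocks of durations $h_1,\dots,h_p$ consecutively. Set $t_0=0$,
$t_n=h_1+\dots+h_n$ and $\ell_n=h_n/t_n$. Let $H\ge t_p$, let $a$ be an $H$-bound for
$X(0)$, and suppose that
\begin{gather}
\tfrac14\le h_{n+1}/h_n\le4,\qquad\ell_n\le\tfrac12\ \ (n\ge2),\qquad
\textstyle\sum_n\ell_n^2\le4,\label{eq:P1}\\
h_i\le\max\{4h_n,(t_n-t_i)^2/H\}\qquad(i\le n).\label{eq:P2}
\end{gather}
Then:
\begin{enumerate}
\item for $1\le n\le p$, the number $a_n=K\ell_na$ is an $h_n$-bound for $X(t_{n-1})$;
\item for $2\le n\le p$, there is $z\in\Hi$ with $D(X(t_n),z)\le\ell_na$ and
$\|Fz\|\le Ka/(4t_n)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $z_0$ be the trajectory issued from a witness of $a$. If (1) holds up to index $n$,
then (G1) gives
\begin{equation}\label{eq:z0}
D(X(t_i),z_0(t_i))^2\le a^2+\varepsilon^2(4K^2+1)a^2\le4a^2\qquad(i\le n).
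\end{equation}
Assertion (1) is clear for $n=1$. It holds for $n=2$ by \eqref{eq:z0}, because
$3\le K/5\le K\ell_2$. Moreover, (2) at index $n$ implies (1) at index $n+1$, since
\[
\ell_na+\frac{Kh_{n+1}a}{4t_n}\le\Big(4+\frac K4\Big)\frac{h_{n+1}a}{t_n}
\le\Big(8+\frac K2\Big)\ell_{n+1}a\le a_{n+1}.
\]
It remains to prove (2) at an index $n\ge2$, assuming (1) up to $n$. Set $G=a/t_n$.

For $1\le i\le n$, let $z_i$ be the trajectory that starts at time $t_i$ from the point
given by (G2) for the $i$-th block. Then $D(X(t_i),z_i(t_i))\le\varepsilon a_i$, and the
speed of $z_i$ is at most $K^2a/t_i$.

Suppose that $t_n/2\le t_i<t_n$, and set $\tau=t_n-t_i$ and
$\omega(\tau)=h_n/\tau+\tau/H\le2$. For $i\le l\le n$ we have $a_l\le2KGh_l$, and
\eqref{eq:P2} gives $h_l\le4\tau\omega(\tau)$. Since $h_i\le4h_{i+1}\le4\tau$, we also
have $\sum_{l=i}^nh_l\le5\tau$. Therefore (G1) yields, for $i\le j\le n$,
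\begin{equation}\label{eq:window}
D(X(t_j),z_i(t_j))\le\varepsilon K^2G\Big(8\sum_{l=i}^nh_l^2\Big)^{1/2}
\le13\cdot10^{-5}\,G\tau\sqrt{\omega(\tau)} .
\end{equation}

We now pass from one trajectory to the next at geometrically decreasing lags. As $i$
decreases from $n-1$ to $0$, the lags $t_n-t_i$ increase from $h_n\le t_n/2$ to $t_n$,
with consecutive ratios at most $5$. We can thus select indices
$0=i_0<i_1<\dots<i_q<n$, with $q\ge1$, whose lags $\tau_r=t_n-t_{i_r}$ satisfy
\[
\tau_{r-1}/10\le\tau_r\le\tau_{r-1}/2,\qquad h_n\le\tau_q<2h_n .
\]
Let $g_r$ be the speed of $z_{i_r}$ at time $t_n-\tau_r/2$, and let $d_r$ be the distance
between $z_{i_r}$ and $z_{i_{r-1}}$ at time $t_{i_r}$. At the latter time, the speed of
$z_{i_{r-1}}$ is at most $g_{r-1}$. Lemma~\ref{lem:smooth} gives
\[
\sqrt{g_r}\le\sqrt{g_{r-1}}+10\sqrt{2\sigma d_r/\tau_r}\qquad(1\le r\le q).
\]
We have $g_0\le G$. By \eqref{eq:z0}, $d_1\le3a$, so that $d_1/\tau_1\le30G$. For
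$r\ge2$, two applications of \eqref{eq:window} give
$d_r/\tau_r\le260\cdot10^{-5}G\sqrt{\omega(\tau_{r-1})}$. Since the lags decrease
geometrically within $[h_n,H]$,
\[
\sum_r\omega(\tau_r)^{1/4}\le\frac{2}{1-2^{-1/4}}\le13 .
\]
Consequently, $\sqrt{g_q}\le(1+78+10)\sqrt{\sigma G}$, and so
$g_q\le10^4\sigma G=KG/4$. Finally, \eqref{eq:window} and $\tau_q<2h_n$ give
$D(X(t_n),z_{i_q}(t_n))\le Gh_n=\ell_na$. The point $z=z_{i_q}(t_n)$ satisfies (2).
\end{proof}

Fix $H_0$ from Proposition~\ref{prop:plain}, and then $k$ and $\Gamma_1$ from
Proposition~\ref{prop:jump}. Set $H_j=4^jH_0$, and choose $j_1\ge j_0$ with
$\eta H_{j_1}\ge k+\Gamma_1$. We define blocks $\B_j$ of duration $H_j$.

For $j\le j_1$, the block $\B_j$ is plain. For $j>j_1$, set $m=j-j_0$,
$n_0=2^{m+1}/(4\eta)$, and $n_i=2^{m-i}/(4\eta)$ for $1\le i\le m$. Reading from left to
right, with powers denoting repetition,
\begin{equation}\label{eq:block}
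\B_j=\underbrace{\B_0^{n_0}\,\B_1^{n_1}\cdots\B_m^{n_m}}_{\text{ascent}}\;
\underbrace{\B_m^{n_m-1}\,\B_{m-1}^{n_{m-1}}\cdots\B_0^{n_0}}_{\text{descent}}\;
[\,k\text{ steps}\,]\;[\,\text{jump of length }\eta H_j-k\,].
\end{equation}
For $i\ge1$, the group $\B_i^{n_i}$ of the ascent occupies the time interval
$[n_iH_i,2n_iH_i]$. Hence the ascent lasts $H_j/2$, the descent lasts $H_j/2-\eta H_j$,
and the total duration is indeed $H_j$. The ascent absorbs the disturbance left by earlier
jumps, and the descent prepares the next jump.

\begin{prop}\label{prop:good}
Every $\B_j$ is good and contains at most $\Gamma_2H_j^{1-2\vartheta}$ steps, where
$\Gamma_2=\Gamma_2(\sigma,\delta,\lambda)$. If $j>j_1$ and $a$ is an $H_j$-bound for the
initial state, then the last iterate of $\B_j$ has residual at most $\Gamma_1Ka/H_j$.
\end{prop}

\begin{proof}
Take $\Gamma_2=\max\{H_{j_1},4k/\eta\}$. The case $j\le j_1$ follows from
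Proposition~\ref{prop:plain}. Let $j>j_1$, assume the result for smaller indices, and
write $H=H_j$. Let $h_1,\dots,h_p$ be the durations of the sub-blocks in
\eqref{eq:block}. They satisfy $h_n\le\eta H$, $t_p=(1-\eta)H$ and $h_p=H_0$.

\emph{Hypotheses of Proposition~\ref{prop:chain}.} The initial group $\B_0^{n_0}$
contributes at most $2$ to $\sum\ell_n^2$. The rest of the ascent contributes at most
$\sum_{i=1}^m1/n_i\le8\eta$, and the descent at most $2\eta$. The other conditions in
\eqref{eq:P1} are clear. If $i<n$ and $h_i=H_q>4h_n$, then the whole group
$\B_{q-1}^{n_{q-1}}$ of the descent lies between $t_i$ and $t_n$. Hence
\[
(t_n-t_i)^2\ge(n_{q-1}H_{q-1})^2=\frac{HH_q}{64\eta}\ge Hh_i,
\]
which proves \eqref{eq:P2}.

\emph{Property {\rm(G2)}.} Set $G=Ka/H$. Proposition~\ref{prop:chain}(2) provides
$\bar z$ with $D(X(t_p),\bar z)\le H_0G$ and $\|F\bar z\|\le G$.
Proposition~\ref{prop:jump}(1) gives the residual bound, and also
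$D(X(H),\bar z)\le3\eta Ka\le\varepsilon a$.

\emph{Property {\rm(G1)}.} We add the errors of the sub-blocks, using the bounds $a_n$ of
Proposition~\ref{prop:chain}(1), and the error in Proposition~\ref{prop:jump}(2). The
initial group is plain, so it contributes no term $a_n^2$. The total is at most
\[
\varepsilon^2\big(10\eta K^2a^2+\eta H^2g^2\big)+21\eta^2\big(K^2a^2+H^2g^2\big)
\le\varepsilon^2(a^2+H^2g^2),
\]
by \eqref{eq:const}. All errors are nonnegative, so this also covers intermediate states.

\emph{Number of steps.} Set $r_n=h_n/H$, so that $\sum r_n=1-\eta$. For each $q\ge0$, at
most $2^q/\eta$ of these numbers equal $\eta4^{-q}$. Thus
$\sum r_n^{3/4}\le4\eta^{-1/4}$, and H\"older's inequality gives
\[
\sum_nr_n^{1-2\vartheta}\le(1-\eta)^{1-8\vartheta}\big(4\eta^{-1/4}\big)^{8\vartheta}
\le e^{-\eta+8\vartheta\ln(1/\eta)}=e^{-\eta/2}\le1-\frac\eta4 .
\]
The number of steps is therefore at most
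$(1-\eta/4)\Gamma_2H^{1-2\vartheta}+k\le\Gamma_2H^{1-2\vartheta}$.
\end{proof}

\subsection{Convergence of Algorithm~\ref{algo}}

The restart schedule is
\begin{equation}\label{eq:schedule}
\B_0^{4}\;\B_1^{8}\;\B_2^{16}\cdots\B_j^{2^{j+2}}\cdots .
\end{equation}
That is, $\alpha_n$ is the length of the jump that immediately precedes iteration $n$ if
there is one, and $\alpha_n=0$ otherwise. The schedule depends only on $\sigma$, $\delta$
and $\rho\|S\|/\gamma$.

\begin{teo}\label{teo:main}
Under Assumption~\ref{asume}, let $(x_n)_{n\in\N}$ be generated by Algorithm~\ref{algo}
with the schedule \eqref{eq:schedule}. Then $(x_n)_{n\in\N}$ converges weakly to a point
of $Z$, and
\[
(\forall N\ge1)\qquad\min_{1\le n\le N}\res(x_n)\le\frac{\Gamma R}{N^{1+\vartheta}} .
\]
The exponent $\vartheta>0$ is given by \eqref{eq:const} and depends only on $\sigma$. The
constant $\Gamma$ depends only on $\sigma$, $\delta$ and $\rho\|S\|/\gamma$.
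\end{teo}

\begin{proof}
Let $h_n$, $t_n$ and $\ell_n$ refer to the blocks listed in \eqref{eq:schedule}. For
$j\ge1$, the copies of $\B_j$ begin at a time at least $8^jH_0/2$. The $i$-th of them
therefore has $\ell_n\le1/(2^{j-1}+i)$, and \eqref{eq:P1} follows. Condition
\eqref{eq:P2} holds because $(h_n)$ is nondecreasing. Since $R$ is an $H$-bound for the
initial state for every $H$, Proposition~\ref{prop:chain} applies with $a=R$ to every
finite part of the schedule.

By Propositions~\ref{prop:chain}(1) and~\ref{prop:good}, if the $n$-th block is $\B_j$
with $j>j_1$, its last iterate has residual at most
\[
\Gamma_1K^2R/t_n\le2\Gamma_1K^2R\,8^{-j}.
\]
Let $N_j$ be the number of iterations up to the end of the last copy of $\B_j$ listed in
\eqref{eq:schedule}. Then
\[
N_j\le\sum_{i\le j}2^{i+2}\,\Gamma_2H_i^{1-2\vartheta}=O\big(8^{j(1-\vartheta)}\big).
\]
For $N_j\le N<N_{j+1}$ we get $8^{-j}=O(N^{-1/(1-\vartheta)})=O(N^{-1-\vartheta})$. This
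proves the rate for $N\ge N_{j_1+1}$. The remaining values of $N$ are covered by
$\res(x_1)\le3\sqrt{2/\delta}\,R$, which follows from Proposition~\ref{prop:step}.

Now let $z^*\in Z$. Property (G1) for the constant trajectory gives
\[
D(X(t_n),z^*)^2\le D(X(t_{n-1}),z^*)^2+\varepsilon^2K^2R^2\ell_n^2 .
\]
The errors are summable, so $D(X(t_n),z^*)$ converges. Proposition~\ref{prop:chain}(2)
provides points $z_n$ with $D(X(t_n),z_n)\le\ell_nR\to0$ and $\|Fz_n\|\le KR/t_n\to0$.
Thus $\|z_n-z^*\|$ converges. Since $F$ is maximally monotone, every weak cluster point of
$(z_n)$ lies in $Z$. By Opial's lemma \cite[Lemma~2.47]{BC}, $(z_n)$ converges weakly to a
point of $Z$.

Finally, apply (G1) in block $n+1$ to the trajectory issued from $z_n$. This trajectory
travels at most $2KR\ell_{n+1}$ during the block. Hence every state $X$ of the block
satisfies $D(X,z_n)=O((\ell_n+\ell_{n+1})R)$. Since
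$\|x-z_n\|\le(1+\zeta/\sqrt\beta)D(X,z_n)$, the whole sequence of iterates has the same
weak limit as $(z_n)$.
\end{proof}

\begin{rem}\label{rem:main}
Let Assumption~\ref{asume} hold.
\begin{enumerate}
\item Without inertia, $\res(x_N)=O(R/N)$. To see this, apply
Proposition~\ref{prop:chain}(2) to copies of $\B_0$, and then
Proposition~\ref{prop:step} to the last $H_0$ steps or fewer.
\item Suppose also that $\min_{z\in Z}\|x-z\|_S\le\kappa\res(x)$ for all $x$, with
$\kappa\ge1$. Let $j$ be the least index with $H_j\ge4K(\kappa+\lambda)$. Since
$\dist(z,Z)\le(\kappa+\lambda)\|Fz\|$, property (G2) shows that $\B_j$ halves
$\min_{z\in Z}D(X,z)$. Repeating this block gives linear convergence, with
$O(\kappa^{1-2\vartheta})$ iterations per halving. Without inertia, the proximal point
method for $A=\id/\kappa$ needs at least $\kappa\ln2$ iterations per halving.
\end{enumerate}
\end{rem}

\subsection{Limits of restarted inertia}\label{sec:lower}

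Take $C=0$, $M_n=S=\id$, $\gamma=1$ and direction (I). Algorithm~\ref{algo} becomes
\begin{equation}\label{eq:ippa}
x_{n+1}=J_A\big(x_n+\alpha_n(x_n-x_{n-1})\big),\qquad x_{-1}=x_0 .
\end{equation}
In both results below, the operator is chosen before the parameters. They therefore apply
to every adaptive rule, including rules that know $A$ completely.

\begin{teo}\label{teo:log}
There is an absolute constant $c>0$ with the following property. For every $N\ge2$ there
exist a maximally monotone, $3$-cyclically monotone operator $A$ on a Euclidean space,
with $Z\ne\varnothing$, and a point $x_0\notin Z$, such that \eqref{eq:ippa} satisfies
\[
\min_{0\le n\le N}\res(x_n)\ge\frac{cR}{N\ln N}
\]
for every sequence $(\alpha_n)_{n\in\N}$ in $[0,1]$.
\end{teo}

\begin{proof}
The iterates must travel along a slope. To travel fast, they need many consecutive
parameters close to one. Such a run excites an unstable spiral, which throws another
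coordinate too far away to return within $N$ iterations.

\emph{The operator.} Let $J\ge8$ be an absolute integer, fixed below. For a positive
integer $q$, set $V=Jq$, $m=NV$ and $\kappa=1/(Jm)$. Choose $q=O(\ln N)$ such that
\begin{equation}\label{eq:q}
\kappa^2\big(\tfrac12(1.1)^q-4\big)>4N^2 .
\end{equation}
On the real space $\R\times\mathbb C^{m-1}\times\R$, consider the convex function
\[
f(s,p,w)=(m-s)_++\kappa\sum_{l=1}^{m-1}(s-l-\operatorname{Re}p^l)_+
+w_++\frac\kappa2\big(\|p\|-w-N^2\big)_+^2 .
\]
Set $A(s,p,w)=\partial f(s,p,w)+(0,\nu p,0)$, where $\nu=e^{i\pi/3}/4$. This operator is
maximally monotone. Its linear part satisfies \eqref{eq:angle} with
$(\sigma,\rho)=(1,0)$, because $|\nu|=2\operatorname{Re}\nu$ implies
$\scal{\nu p}{p'}\le\operatorname{Re}\nu\,(\|p\|^2+\|p'\|^2)$. Hence $A$ is $3$-cyclically
monotone.

The point $(m,(\kappa/\nu,\dots,\kappa/\nu),0)$ is a zero of $A$. With $x_0=0$ we thus
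have $R\le2m=O(N\ln N)$, and it suffices to prove that $\res(x_n)\ge1/2$ for $n\le N$.

For $w\ge-N^2$, the $p^l$-component of an element of $A(s,p,w)$ has the form
\begin{equation}\label{eq:comp}
(\nu+\kappa t)p^l-\kappa\theta^l,\qquad t,\theta^l\in[0,1].
\end{equation}
Here $\theta^l=1$ if $s-l>\operatorname{Re}p^l$, and $\theta^l=0$ if
$s-l<\operatorname{Re}p^l$. We claim that
\begin{equation}\label{eq:large}
s<m\ \text{ or }\ w>0\quad\Longrightarrow\quad\res(s,p,w)\ge1/2 .
\end{equation}
If $s<m$, the $s$-component is at most $-1+\kappa m\le-1/2$. If $w>0$, either the
$w$-component equals $1$, or $\|p\|>N^2$. In the latter case the $p$-component has norm at
least $N^2/4-\kappa\sqrt m\ge1/2$.

\emph{A fast passage requires a long run.} Write $x_n=(s_n,p_n,w_n)$ and
$e_n=s_n-s_{n-1}$. The recurrence gives
\begin{equation}\label{eq:w}
w_{n+1}-w_n\ge\alpha_n(w_n-w_{n-1})-1+\kappa\big(\|p_{n+1}\|-w_{n+1}-N^2\big)_+ .
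\end{equation}
Therefore $w_n-w_{n-1}\ge-n$, and $w_n\ge-n(n+1)/2\ge-N^2$ for $n\le N$.

If $e_n<V$ for all $n\le N$, then $s_n<m$ throughout, and \eqref{eq:large} concludes the
proof. Otherwise, let $n_1\le N$ be the first index with $e_{n_1}\ge V$. For $n<n_1$ we
have $s_n\le m-V$. It follows by induction that $e_n\ge0$, and
\[
e_{n+1}\le\alpha_ne_n+1\le e_n+1\qquad(n<n_1).
\]
In particular $n_1\ge V$. Set $n_0=n_1-q$. For $n_0\le n<n_1$ we obtain
$e_{n+1}\ge V-q+1\ge2$ and $\alpha_nV\ge\alpha_ne_n\ge V-q$, that is,
$\alpha_n\ge1-1/J$.

\emph{The run excites a spiral.} Let $l=\lfloor s_{n_0}\rfloor+1\in\{1,\dots,m-1\}$. Then
$p_n^l=0$ for $n\le n_0$. Indeed, if the two previous values vanish, \eqref{eq:comp} gives
$p_n^l=\kappa\theta^l/(1+\nu+\kappa t)$. This number has nonnegative real part, so $s_n<l$
forces $\theta^l=0$.

For $n_0<n\le n_1$ we have $s_n-l\ge1$, and hence $1-\theta^l\le|p_n^l|$. The numbers
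$\chi_n=p_n^l/\kappa-1/\nu$ therefore satisfy, for $n_0\le n<n_1$,
\[
(1+\nu)\chi_{n+1}=2\chi_n-\chi_{n-1}+E_n,\qquad
|E_n|\le\tfrac2J\big(|\chi_{n-1}|+|\chi_n|+|\chi_{n+1}|+4\big).
\]
The characteristic roots are $r_\pm=1/(1\pm i\sqrt\nu)$, with $|r_+|=2/\sqrt3$ and
$|r_-|=2/\sqrt7$. Set $U_n^\pm=\chi_n-r_\mp\chi_{n-1}$. Then
\[
U_{n+1}^\pm=r_\pm U_n^\pm+\frac{E_n}{1+\nu},\qquad
|U_{n_0}^+|=\frac4{\sqrt7},\qquad|U_{n_0}^-|=\frac4{\sqrt3}.
\]
Suppose that $|U_n^+|\ge1$ and $|U_n^-|\le2|U_n^+|$, as is the case for $n=n_0$. Then
$|\chi_{n-1}|$ and $|\chi_n|$ are bounded by an absolute multiple of $|U_n^+|$. By the
recurrence and $J\ge8$, so is $|\chi_{n+1}|$. We fix $J$ so large that this forces
$|E_n|\le|U_n^+|/20$. Then $|U_{n+1}^+|\ge1.1|U_n^+|$ and $|U_{n+1}^-|\le1.6|U_n^+|$, so
both conditions persist. Hence $|U_{n_1}^+|\ge(1.1)^q$. By \eqref{eq:q}, there is
$n_2\in\{n_1-1,n_1\}$ with $\kappa\|p_{n_2}\|>4N^2$.

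\emph{The iterates cannot return.} Inequality \eqref{eq:w} gives
\[
w_{n_2}\ge-N^2+\kappa\big(\|p_{n_2}\|-w_{n_2}-N^2\big),
\]
so that $w_{n_2}>N^2$. Since $w_n-w_{n-1}\ge-n$, we get $w_n>0$ for $n_2\le n\le N$. As
$s_n<m$ for $n<n_1$, the implication \eqref{eq:large} applies to every $n\le N$.
\end{proof}

Rotations are the classical slow examples for the proximal point method \cite{GY}. No
choice of nonnegative inertia improves them.

\begin{teo}\label{teo:rot}
Let $\omega>0$ and $A\colon\mathbb C\to\mathbb C\colon x\mapsto i\omega x$. For every
nonnegative sequence $(\alpha_n)_{n\in\N}$, the iteration \eqref{eq:ippa} satisfies
\[
(\forall n\in\N)\qquad|x_n|\ge(1+\omega^2)^{-n/2}|x_0|,
\]
with equality if $\alpha_n\equiv0$. In particular, $\omega=N^{-1/2}$ gives
$\min_{n\le N}\res(x_n)\ge R/\sqrt{eN}$.
\end{teo}

\begin{proof}
We have $x_n=t^{-n}P_n(t)x_0$ at $t=1+i\omega$, where
\[
P_0=P_1=1,\qquad P_{n+1}(t)=(1+\alpha_n)P_n(t)-\alpha_ntP_{n-1}(t).
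\]
Thus $P_n(1)=1$ and $P_n(s^2)=\det(W-sE)$. Here
$W=\operatorname{diag}(1,1+\alpha_1,\dots,1+\alpha_{n-1})$, and $E$ is the symmetric
tridiagonal matrix with zero diagonal and off-diagonal entries
$\sqrt{\alpha_1},\dots,\sqrt{\alpha_{n-1}}$. Since $W$ is positive definite, the
determinant vanishes only for real $s$. Hence all zeros $t_j$ of $P_n$ are real, and
\[
|P_n(1+i\omega)|=\prod_j\frac{|1+i\omega-t_j|}{|1-t_j|}\ge1 .\qedhere
\]
\end{proof}

\section{Particular Cases of the Restarted NFBM}\label{sec:PC}

\subsection{Forward-Backward}
Take $S=\id$, $M_n=\id/\gamma$ and direction (I). We obtain the classical inertial
iteration \cite{LP}
\begin{equation}\label{eq:FB}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&y_n=x_n+\alpha_n(x_n-x_{n-1}),\\
&x_{n+1}=J_{\gamma A}(y_n-\gamma Cy_n).
\end{aligned}\right.
\end{equation}
If $A+C$ is $(\sigma,\rho)$-angle-bounded, Theorem~\ref{teo:main} applies for every
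$\gamma\in\,]0,2\mu[$, with the same exponent.

For an example without a potential, let $B$ be $m$-strongly monotone and
$\ell$-Lipschitz, and write $v_i=Bx_i$. Then
\[
\scal{v_1-v_3}{x_3-x_2}\le\|v_1-v_2\|\,\|x_3-x_2\|-m\|x_3-x_2\|^2
\le\frac{\ell^2}{4m^2}\scal{v_1-v_2}{x_1-x_2}.
\]
For $\rho=0$, condition \eqref{eq:angle} is preserved by sums and by
$B\mapsto L^*BL$, where $L$ is bounded and linear. Hence $\partial f+L^*BL$ is covered for
every proper lower semicontinuous convex $f$, with $\sigma=\max\{1,\ell^2/(4m^2)\}$. This
is the structure of asymmetric traffic assignment in path variables \cite{BG}.

\subsection{Forward-Half-Reflected-Backward}
Let $A=\widetilde A+B$, where $B$ is $\ell$-Lipschitz, and take $S=\id$ and
$M_n=\id/\gamma-B$. With direction (II), the iteration is
\begin{equation}\label{eq:FHRB}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&y_n=x_n+\alpha_n\Delta_n,\\
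&x_{n+1}=J_{\gamma\widetilde A}\big(y_n-\gamma(By_n+Cy_n)+u_n\big),\\
&u_{n+1}=\gamma(By_n-Bx_{n+1}).
\end{aligned}\right.
\end{equation}
Condition \eqref{eq:delta} is the usual FHRB range $\gamma<2\mu/(1+4\mu\ell)$. The next
result verifies the angle condition for a class of problems in which $B$ is skew.

\begin{prop}\label{prop:PD}
Let $f$ and $g$ be proper lower semicontinuous convex functions on real Hilbert spaces,
let $f$ be $m$-strongly convex, and let $L$ be bounded and linear. Then
\[
(x,p)\mapsto(\partial f(x)+L^*p)\times(\partial g^*(p)-Lx)
\]
is $(1,1/(2m))$-angle-bounded.
\end{prop}

\begin{proof}
For $i=1,2,3$, let $(a_i,b_i)$ be a value of the operator at $(x_i,p_i)$. Then
$(a_i,p_i)\in\partial\Phi(x_i,b_i)$, where $\Phi(x,b)=f(x)+g(Lx+b)$, and
$\Phi-\frac m2\|x\|^2$ is convex. Set
$Q=\scal{a_1-a_2}{x_1-x_2}+\scal{b_1-b_2}{p_1-p_2}$. Summing the subgradient inequalities
along the cycle $2\to3\to1\to2$ gives
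\[
\scal{a_2-a_3}{x_3-x_1}+\scal{b_1-b_3}{p_3-p_2}
\le Q-\tfrac m2\big(\|x_3-x_2\|^2+\|x_3-x_1\|^2\big).
\]
Two applications of Young's inequality now yield
\[
\scal{a_1-a_3}{x_3-x_2}+\scal{b_1-b_3}{p_3-p_2}
\le Q+\frac{\|a_1-a_3\|^2+\|a_2-a_3\|^2}{2m}.\qedhere
\]
\end{proof}

In particular, Theorem~\ref{teo:main} applies with $\sigma=1$ to FHRB for the total
variation restoration problem of \cite{RV}, whenever the blur matrix is injective.

\subsection{Primal-Dual Methods}
Consider the minimization of $f+h+g\circ L$, where $f$ and $g$ are proper, lower
semicontinuous and convex, and $h$ is convex with a $\mu$-cocoercive gradient. Assume that
$f+h$ is strongly convex and that a primal-dual solution exists.

With primal and dual step-sizes $\tau$ and $\varsigma$, CV is FB in a product-space metric
$S$, and CP is the case $h=0$ \cite[Section~6]{MBG}. Thus $\zeta=0$, and \eqref{eq:delta}
reads $\tau\varsigma\|L\|^2+\tau/(2\mu)<1$. By Proposition~\ref{prop:PD},
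Theorem~\ref{teo:main} applies with direction (I) and an absolute exponent. Methods
designed for strongly convex problems obtain much faster rates by varying the step-sizes
\cite{CP}. Here the step-sizes and the iteration are left unchanged.

\section{Conclusions}\label{sec:conc}

For angle-bounded operators, restarted inertia improves the order of convergence of NFBM
at every constant step-size in its convergence range, with an exponent that does not
depend on the step-size. This addresses both problems raised in \cite{RV} for that class.
The two lower bounds locate the limits of the phenomenon. Already for the unrelaxed
proximal point method, a polynomial gain from nonnegative inertia requires parameters
larger than one, and more than monotonicity.

The schedule requires upper bounds on $\sigma$ and $\rho$, and we make no convergence
claim when \eqref{eq:angle} fails. Its constants were chosen to keep the proof short and
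make it unsuitable for computation, so we report no experiments. We have not determined
the best exponent attainable by \eqref{eq:FB}, nor whether the logarithm in
Theorem~\ref{teo:log} can be removed.

\end{document}
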